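# Don't rush: the price of acceleration in early-stopped sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a source condition, early-stopped dual gradient descent and its accelerated version both have error $O(\delta^{1/2})$ at noise level $\delta$, for any strongly convex regularizer. We study how far sparsity improves this rate. Our setting is the elastic net, with a restricted isometry, a sparse vector with bounded entries, and worst-case noise. There, Tikhonov regularization and the unaccelerated method have error $O(\delta)$. We construct problems on which *every* iterate of the accelerated method has error at least $c\,\delta^{1/2}$. They have $O(\log(1/\delta))$ nonzero coefficients and a matrix whose norm grows as $\delta\to0$. More generally, for a family of momenta $1-\Theta(t^{-b})$ with $0\le b\le1$, we find the worst-case error of the best iterate up to constants, provided the sparsity level exceeds an explicit threshold. A uniform $O(\delta)$ bound holds if and only if $b\le1/2$. A weighted average of the iterates has error $O(\delta)$ for every $b$.

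**Keywords:** iterative regularization, early stopping, Nesterov acceleration, linearized Bregman iteration, restricted isometry, lower bounds

**Mathematics Subject Classification:** 65J20, 90C25, 94A12

## 1 Introduction

In iterative regularization, the number of iterations controls both the cost of an estimator and its sensitivity to noise. A faster optimization algorithm is therefore useful only if its path still passes close to the unknown.

Matet, Rosasco, Villa and Vũ [13] showed that acceleration preserves the general recovery guarantee. For a strongly convex regularizer and under a source condition, dual gradient descent (DGD) reaches an error $O(\delta^{1/2})$ in about $\delta^{-1}$ steps. Its accelerated version (ADGD) reaches the same bound in about $\delta^{-1/2}$ steps. In their remark "Beyond worst case", they ask whether these results can be improved when the regularizer induces sparsity. The natural target is the error $O(\delta)$ of variational methods in compressed sensing [4, 7, 12].

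We answer this question for the elastic net, the regularizer of the variable selection experiments in [13]. We assume a restricted isometry property, a sparse unknown with bounded entries, and deterministic noise. DGD then attains the linear rate, but ADGD does not.

- With a stopping time that does not depend on the data, the exponent $1/2$ for ADGD is sharp already for one nonzero coefficient and matrices of norm $2$.
- If the norm of the matrix may grow, it is sharp for *every* stopping rule, including one that knows the unknown. Logarithmically many nonzero coefficients suffice.

We then ask how much momentum can be afforded, along a family of iterations joining DGD ($b=0$) to ADGD ($b=1$). We prove an upper bound for all sparsity levels, and a matching lower bound above an explicit level. The linear rate holds uniformly exactly when $b\le1/2$. The choice $b=1/2$ attains it, without averaging, in about $\delta^{-2/3}$ steps.

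Section 2 defines the class of problems and Section 3 the algorithms. Section 4 contains the results, their relation to earlier work, and an outline of the arguments. Full proofs are in the supplementary material.

## 2 Problem setting

We observe a matrix $X$ and a vector $\widehat y$ with $\|\widehat y-Xw^\dagger\|\le\delta$, and estimate $w^\dagger$ using the regularizer
$$R(w)=\|w\|_1+\frac\alpha2\|w\|^2,\qquad \alpha>0 .$$
Fix an integer $s\ge1$ and a number $K\ge2$. Let $\mathcal P=\mathcal P(s,K,\alpha,\delta)$ be the set of all such triples $(X,w^\dagger,\widehat y)$, in any finite dimensions, that satisfy the following conditions.

1. The operator norm of $X$ is $\|X\|=K$.
2. Every $2s$-sparse vector $w$ satisfies $\frac45\|w\|^2\le\|Xw\|^2\le\frac65\|w\|^2$.
3. The vector $w^\dagger$ is $s$-sparse and $\alpha\|w^\dagger\|_\infty\le1$.

Condition 3 is of the type used in [12] to keep the quadratic term from destroying exact recovery. Large values of $K$ are common: a matrix with unit columns has $K^2$ at least the ratio of its number of columns to its number of rows.

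We measure the noise through
$$Q=\frac{\sqrt s}{\alpha\delta},\qquad\text{and assume throughout that } Q\ge1 .$$
By Lemma A.3, $w^\dagger$ minimizes $R$ under the exact constraints, and the source condition of [13] holds with a dual vector of norm at most $5\sqrt s$. On $\mathcal P$, the error bounds of [13] are therefore $O(\delta\sqrt Q)$. Tikhonov regularization has error $O(\delta)$ with an absolute constant (Remark A.4). The question is how much of the factor $\sqrt Q$ is necessary.

**Notation.** The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve positive constants that depend only on the parameter $b$ below, unless stated otherwise. The map $S(\xi)=\operatorname{sign}(\xi)(|\xi|-1)^+$ is coordinatewise soft thresholding, so that $\nabla R^*=\alpha^{-1}S$.

## 3 Iterative regularization with intermediate momentum

Let $\vartheta_0=1$ and $\vartheta_{t+1}=(1+\sqrt{1+4\vartheta_t^2})/2$. Then $\vartheta_{t+1}^2-\vartheta_{t+1}=\vartheta_t^2$ and $(t+1)/2\le\vartheta_t\le t+1$. For $b\in[0,1]$, set
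$$\theta_t=\vartheta_t^{\,b},\qquad \beta_t=\frac{\theta_t-1}{\theta_{t+1}} .$$
Power schedules of this kind go back to Aujol and Dossal [2]; see also [1].

> **Dual gradient descent with momentum exponent $b$.**
> Let $v_0=z_{-1}=0$ and $\gamma=\alpha\|X\|^{-2}$. For $t=0,1,\dots$, compute
> $$\begin{aligned} r_t&=\nabla R^*(X^Tv_t), & z_t&=v_t-\gamma(Xr_t-\widehat y),\\ w_t&=\nabla R^*(X^Tz_t),\qquad & v_{t+1}&=z_t+\beta_t(z_t-z_{t-1}).\end{aligned}$$

The output is $w_t$. Up to the sign of the dual variables, $b=1$ is the ADGD of [13] started at zero. The case $b=0$ is DGD without averaging.

We also use an average adapted to the momentum. Let $d_0=1$, $\bar r_0=r_0$, and
$$d_t=1+\beta_{t-1}d_{t-1},\qquad \bar r_t=\Big(1-\frac1{d_t}\Big)\bar r_{t-1}+\frac1{d_t}r_t .$$

## 4 Early stopping for sparse recovery

The results are expressed in terms of
$$N=\big\lceil (K^2Q)^{1/(1+b)}\big\rceil,\qquad \Lambda=\min\Big\{N^{b-1/2},\ \frac{N^{(3b-1)/2}}{K}\Big\}.$$
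Here $N$ is the scale of the stopping time, and $1+\Lambda$ is the factor by which noise is amplified. Note that $\Lambda\le1$ when $b\le1/2$.

**Theorem 4.1 (Lower bound for every stopping time).** *Let $1/2<b\le1$. Put $s_b=Q^{1/b}$ if $b<1$, and $s_1=Q/K+\log(2Q)$. If $s\ge Cs_b$, there is a problem in $\mathcal P$ such that*
$$\|w_t-w^\dagger\|\ge c\,(1+\Lambda)\,\delta\qquad\text{for every }t\ge0 .$$

**Theorem 4.2 (Matching upper bound).** *Let $0\le b\le1$, let $s\ge1$ be arbitrary, and consider any problem in $\mathcal P$.*

*(i) For $N\le t\le2N$, we have $\|\bar r_t-w^\dagger\|\le C\delta$.*

*(ii) Let $t_\delta$ minimize the observable quantity*
$$J_t=\|r_t-\bar r_t\|^2+d_tK^{-2}\|X(r_t-\bar r_t)\|^2$$
*over $N\le t<2N$. Then $\|w_{t_\delta}-w^\dagger\|\le C(1+\Lambda)\delta$.*

For $b=1$ we have $N\asymp K\sqrt Q$, which gives the following.

**Corollary 4.3 (Accelerated dual gradient descent).** *Let $b=1$ and $s\ge C(Q/K+\log(2Q))$. Then*
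$$\sup_{\mathcal P}\ \inf_{t\ge0}\|w_t-w^\dagger\|\asymp\delta\,\min\big\{K^{1/2}Q^{1/4},\ Q^{1/2}\big\}.$$
*In particular, let $\alpha=1$ and let $\delta$ be small. Take $s=\lceil C'\log(1/\delta)\rceil$ with $C'$ a large absolute constant, and take $K=Q$. Then some problem in $\mathcal P$ has $\|w_t-w^\dagger\|\ge c\,\delta^{1/2}$ for all $t$.*

The stopping rules of [13] are chosen a priori. For such rules any $b>0$ causes a loss, at every sparsity level.

**Proposition 4.4 (A priori stopping).** *Let $0<b\le1$ and $s\ge1$. With constants depending on $b$ and $K$,*
$$\inf_{t\ge0}\ \sup_{\mathcal P}\|w_t-w^\dagger\|\asymp\delta\,Q^{b/(1+b)} .$$

**Discussion and comparison with related work.** The table shows the order of the worst-case error divided by $\delta$. The entries for the best iterate with $b>1/2$ assume $s\ge Cs_b$.

| momentum | iterations | best iterate, $K=2$ | best iterate, worst $K$ | average $\bar r_N$ |
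|---|---|---|---|---|
| $b=0$ (DGD) | $K^2Q$ | $1$ | $1$ | $1$ |
| $b=1/2$ | $(K^2Q)^{2/3}$ | $1$ | $1$ | $1$ |
| $1/2<b<1$ | $(K^2Q)^{1/(1+b)}$ | $Q^{(2b-1)/(2b+2)}$ | $Q^{b-1/2}$ | $1$ |
| $b=1$ (ADGD) | $(K^2Q)^{1/2}$ | $Q^{1/4}$ | $Q^{1/2}$ | $1$ |

For $K\ge\sqrt Q$ and $s\ge Cs_1$, the general bound of [13] for ADGD is thus the exact order on $\mathcal P$. The role of averaging is also reversed. The two main theorems of [13] average DGD and not ADGD, whereas on $\mathcal P$ only ADGD needs it.

The known results for sparse problems that we are aware of are positive ones. Osher et al. [15] prove sign consistency and optimal $\ell^2$ bounds for the unaccelerated iteration, under Gaussian noise and an irrepresentable condition. Molinari et al. [14] give recovery bounds for averaged primal-dual iterates stopped after about $1/\delta$ steps. Gao et al. [6] study model consistency of dual iterations for a fixed problem with small noise. For general strongly convex penalties, Jin [9] proves rates under variational source conditions. With exact data, ADGD is the accelerated linearized Bregman method of [8]. We know of no earlier lower bound of the form of Theorem 4.1, nor of the threshold $b=1/2$.

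Some parts of Theorem 4.2 have close predecessors. The benefit of primal averaging in accelerated dual methods is classical [17], and the case $b=0$ combines standard estimates. For $b=1$, the bound $N^{1/2}$ corresponds to the $t^{-3/2}$ rate for the smallest gradient of Nesterov's method [10]. Du [5] proved that gradient bound sharp over all smooth convex functions for a given horizon. Theorem 4.1 has to work with the elastic net and a restricted isometry, and with one instance for all times. The new content of Theorem 4.2 is the range $0<b<1$, with its sharp dependence on $K$.

Three devices in the proofs appear elsewhere. Scalar examples that cross a threshold at a chosen step are used for last-iterate lower bounds in [18]. Comparing each iterate with later ones is central to [11]. Our Wronskian argument is a discrete form of the angular momentum identity used in [16].

**Remark 4.5 (Scope).** The hard problems depend on $\delta$, and their matrices are constructed rather than random. For $b>1/2$ and $s<Cs_b$ we do not determine the error of the best iterate. Restarted and adaptive momenta are outside the family studied here.

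**Sketch of the proof.** An inactive dual coordinate moves freely, driven by its datum. With momentum, it reaches the threshold at high speed and overshoots. We couple a group of such coordinates weakly to one large coefficient of $w^\dagger$. An impact at time $t$ then makes that coefficient oscillate for about $\min\{K^2,t^b\}$ steps. Two copies with different phases are never accurate together.

We cover a long range of times with such pairs. Early impacts are paid for with nonzero coefficients of $w^\dagger$, and late ones with noise. The total noise required is governed by $\sum_t t^{-2b}$, which converges exactly when $b>1/2$. A final ill-conditioned block handles all remaining times.

For the upper bound, we sum the cyclic monotonicity inequalities of the dual function with the weights that define $\bar r_t$. This controls $r_t-\bar r_t$ in mean square.

## A Supplementary material

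Multiplying $w^\dagger$, $\widehat y$ and $\delta$ by $\alpha$ reduces everything to $\alpha=1$. This multiplies the primal iterates by $\alpha$, and leaves $Q$ and the dual iterates unchanged. We assume $\alpha=1$ from now on, and write $y=Xw^\dagger$.

### A.1 Auxiliary results

For $t\le n$, let $\pi_{t,n}=\beta_t\cdots\beta_{n-1}$, with $\pi_{n,n}=1$. Then
$$d_n=\sum_{t\le n}\pi_{t,n},\qquad d_n\bar r_n=\sum_{t\le n}\pi_{t,n}r_t .$$
Set $T_n=\sum_{t\le n}d_t$ and $\Theta_n=\sum_{t\le n}\theta_t$.

**Lemma A.1.** *The following hold for $b\in[0,1]$.*

*(a) $\theta_{t+1}^2-\theta_{t+1}\le\theta_t^2$, the sequence $(\beta_t)$ is nondecreasing, and $1/\theta_t\le1-\beta_t\le2/\theta_t$.*

*(b) $(d_t)$ is nondecreasing and $\theta_t/2\le d_t\le\theta_t$. Hence $T_t\asymp\Theta_t\asymp(t+1)^{1+b}$.*

*(c) $\beta_t\vartheta_{t+1}^2\le(1-b/(2\theta_t))\,\vartheta_t^2$.*

*(d) $\sum_{t\le n}\pi_{t,n}(t+1)^{-2}\lesssim d_n(n+1)^{-2}$.*

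*(e) $d_{n+1}-d_n\lesssim(n+1)^{b-1}$.*

*Proof.* The case $b=0$ is immediate, so let $b>0$. The numbers $\kappa_t=\vartheta_t^2/\vartheta_{t+1}^2=1-1/\vartheta_{t+1}$ increase, and
$$\kappa_t\ge1-\frac1{\theta_{t+1}}\ge1-\frac1{\theta_t},\qquad\theta_t^2=\kappa_t^b\,\theta_{t+1}^2,\qquad\beta_t=\Big(1-\frac1{\theta_t}\Big)\kappa_t^{b/2}.$$
This gives (a). It also gives $\beta_t/\kappa_t\le(1-1/\theta_t)^{b/2}\le1-b/(2\theta_t)$, which is (c).

Part (b) follows by induction. Monotonicity uses $d_1=d_0$ and the monotonicity of $\beta_t$. The bounds use $d_{t+1}\le1+(1-1/\theta_t)\theta_t=\theta_t$ and
$$\theta_{t+1}d_{t+1}\ge\theta_{t+1}+\tfrac12(\theta_t^2-\theta_t)\ge\tfrac12\theta_{t+1}^2 .$$

For (d), let $j=\lfloor n/2\rfloor$. The terms with $t>j$ sum to at most $4d_n(n+1)^{-2}$. For $t\le j$, part (c) gives $\pi_{t,n}\le\pi_{j,n}\vartheta_t^2/\vartheta_j^2$. Since $(n-j+1)\pi_{j,n}\le d_n$, these terms also sum to $O(d_n(n+1)^{-2})$.

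For (e), the identity $\theta_n=1+\beta_n\theta_{n+1}$ gives
$$\theta_{n+1}-d_{n+1}=\beta_n(\theta_n-d_n)+(1+\beta_n)(\theta_{n+1}-\theta_n).$$
Since $\theta_{n+1}-\theta_n\le\theta_{n+1}/\vartheta_{n+1}$, part (d) yields
$$\theta_n-d_n\lesssim\sum_{t\le n}\pi_{t,n}(t+1)^{b-1}\lesssim d_n(n+1)^{b-1}.$$
Finally, $d_{n+1}-d_n=1-(1-\beta_n)d_n\le(\theta_n-d_n)/\theta_n$. ∎

Put $g_t=Xr_t-\widehat y$, $\bar g_t=X\bar r_t-\widehat y$ and $m_t=z_t-z_{t-1}$. The definitions give $m_0=-\gamma g_0$ and, for $t\ge1$,
$$m_t=\beta_{t-1}m_{t-1}-\gamma g_t=-\gamma d_t\bar g_t,\qquad g_t-\bar g_t=(d_t-1)(\bar g_t-\bar g_{t-1}).\tag{1}$$
The next result uses only that $R$ is $1$-strongly convex. Its first part is the usual estimate for inertial methods [2, 3].

**Proposition A.2.** *Run the algorithm with any matrix $X$ and any step $0<\gamma\le\|X\|^{-2}$. Suppose that $X^Tv^\dagger\in\partial R(w^\dagger)$ and $\|\widehat y-Xw^\dagger\|\le\delta$, where $\delta\ge0$. Set $B_n=\|v^\dagger\|+2\gamma\Theta_n\delta$.*

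*(i) Both $\|z_n-v^\dagger\|$ and $\|v_n-v^\dagger\|$ are at most $B_n$. If $\delta=0$, then $\|w_n-w^\dagger\|\le\|v^\dagger\|/(\sqrt\gamma\,\theta_n)$.*

*(ii) $\|m_n\|\lesssim B_n/(n+1)$.*

*(iii) For $n\ge1$,*
$$\sum_{t=n}^{2n-1}\Big(\|r_t-\bar r_t\|^2+\gamma d_t\|X(r_t-\bar r_t)\|^2\Big)\lesssim\gamma^{-1}B_{2n}^2\,n^{b-2}.$$

*Proof. Step 1: boundedness.* The function $D(v)=R^*(X^Tv)-\langle\widehat y,v\rangle$ is convex and $\gamma^{-1}$-smooth, with $\nabla D(v_t)=g_t$. Since $R^*$ is convex and $1$-smooth,
$$D(v')-D(v)-\langle\nabla D(v),v'-v\rangle\ge\tfrac12\|\nabla R^*(X^Tv')-\nabla R^*(X^Tv)\|^2.\tag{2}$$
Let $u_0=0$ and $u_{t+1}=z_{t-1}+\theta_tm_t$. Then $u_{t+1}=u_t-\gamma\theta_tg_t$, and
$$v_t=(1-\theta_t^{-1})z_{t-1}+\theta_t^{-1}u_t,\qquad z_t=(1-\theta_t^{-1})z_{t-1}+\theta_t^{-1}u_{t+1}.$$
In particular, $v_t$ and $z_t$ are convex combinations of $u_0,\dots,u_{t+1}$.

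Write $\phi_t=D(z_t)-D(v^\dagger)$. We apply the descent inequality $D(z_t)\le D(x)+\langle g_t,v_t-x\rangle-\frac\gamma2\|g_t\|^2$ at $x=(1-\theta_t^{-1})z_{t-1}+\theta_t^{-1}v^\dagger$. By convexity,
$$2\gamma\theta_t^2\phi_t+\|u_{t+1}-v^\dagger\|^2\le2\gamma(\theta_t^2-\theta_t)\phi_{t-1}+\|u_t-v^\dagger\|^2 .$$
Summing gives
$$\|u_{n+1}-v^\dagger\|^2+2\gamma\sum_{t\le n}a_t\phi_t\le\|v^\dagger\|^2,$$
where $a_n=\theta_n^2$, all $a_t\ge0$ by Lemma A.1(a), and $\sum_{t\le n}a_t=\Theta_n$. By (2), $\phi_t\ge\frac12\|w_t-w^\dagger\|^2-\delta\|z_t-v^\dagger\|$.

Hence $U=\max_{t\le n+1}\|u_t-v^\dagger\|$ satisfies $U^2\le\|v^\dagger\|^2+2\gamma\Theta_n\delta U$, so $U\le B_n$. When $\delta=0$, keeping only the term $t=n$ bounds $\|w_n-w^\dagger\|$. This proves (i), and also
$$\theta_k\|m_k\|\le2B_n\qquad(k\le n).\tag{3}$$

*Step 2: a cyclic inequality.* Define the seminorm $|w|^2=\|w\|^2-\gamma\|Xw\|^2$, and let $F_t=D(v_t)-\frac\gamma2\|g_t\|^2$. Substituting $v_t=z_t+\gamma g_t$ in (2) gives, for all $n$ and $t$,
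$$F_n-F_t-\langle g_t,z_n-z_t\rangle\ge\tfrac12|r_n-r_t|^2 .$$
In particular, $F_{k-1}-F_k+\langle g_k,m_k\rangle\ge0$. Adding these inequalities for $t<k\le n$ to the displayed one, we obtain
$$\sum_{k=t+1}^n\langle g_k-g_t,m_k\rangle\ge\tfrac12|r_n-r_t|^2\qquad(t\le n).\tag{4}$$

*Step 3: the mean square velocity.* We claim that
$$\sum_{k\le n}(k+1)^{1+b}\|m_k\|^2\lesssim(n+1)^bB_n^2 .\tag{5}$$
For $b=1$ this follows from (3), so let $b<1$. Multiplying (4) by $\gamma\theta_t$ and summing over $t<n$ gives
$$\sum_{k=1}^n\langle\gamma\Theta_{k-1}g_k+u_k,m_k\rangle\ge0 .$$
We insert (1) and $u_k=z_{k-1}+\beta_{k-1}\theta_km_{k-1}$ to get
$$\sum_{k=1}^n\Big(\Theta_{k-1}\|m_k\|^2-\Theta_k\beta_{k-1}\langle m_{k-1},m_k\rangle\Big)\le\sum_{k=1}^n\langle z_{k-1},m_k\rangle\le\tfrac12\|z_n\|^2\le2B_n^2 .$$
Use $2\langle m_{k-1},m_k\rangle\le\|m_{k-1}\|^2+\|m_k\|^2$ and $\beta_0=0$. The resulting coefficient of $\|m_k\|^2$ on the left is at least
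$$\Theta_{k-1}-\beta_k\Theta_{k+1}\ge\Theta_{k+1}/\theta_k-2\theta_{k+1}.$$
As $b<1$, this exceeds $c(k+1)$ once $k$ is larger than a constant. The remaining terms are controlled by (3). Thus $\sum_{k\le n}(k+1)\|m_k\|^2\lesssim B_n^2$, which implies (5).

If $b=0$, the gradient step is nonexpansive, so $\|m_k\|$ is nonincreasing and (ii) follows from (5). Part (iii) is then trivial, because $\bar r_t=r_t$. From now on $b>0$.

*Step 4: fluctuations around the average.* Let
$$P_n=\sum_{t\le n}\pi_{t,n}\sum_{k=t+1}^n\langle g_k-g_t,m_k\rangle .$$
By (4) and Jensen's inequality, $P_n\ge\frac12d_n|r_n-\bar r_n|^2$. Moreover $P_0=0$, and (1) gives
$$\begin{aligned}P_t-\beta_{t-1}P_{t-1}&=d_t\langle g_t-\bar g_t,m_t\rangle=-\gamma d_t^2(d_t-1)\langle\bar g_t-\bar g_{t-1},\bar g_t\rangle\\&\le-\frac\gamma2d_t^2(d_t-1)\big(\|\bar g_t\|^2-\|\bar g_{t-1}\|^2\big)-\frac\gamma2d_t\|g_t-\bar g_t\|^2 .\end{aligned}$$
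Multiply by $\vartheta_t^2$ and sum over $1\le t\le n$. By Lemma A.1(b) and (c),
$$(\vartheta_t^2-\beta_t\vartheta_{t+1}^2)P_t\ge\tfrac b8\vartheta_t^2|r_t-\bar r_t|^2 .$$
With $\psi_t=\vartheta_t^2d_t^2(d_t-1)$, so that $\psi_0=0$, we obtain
$$\frac\gamma2\psi_n\|\bar g_n\|^2+\sum_{t<n}\vartheta_t^2\Big(\frac b8|r_t-\bar r_t|^2+\frac\gamma2d_t\|X(r_t-\bar r_t)\|^2\Big)\le\frac\gamma2\sum_{t<n}(\psi_{t+1}-\psi_t)\|\bar g_t\|^2.\tag{6}$$
Lemma A.1(e) gives $\psi_{t+1}-\psi_t\lesssim(t+1)^{1+3b}$. By (1) and (5), the right side of (6) is $\lesssim\gamma^{-1}(n+1)^bB_n^2$.

For $n\ge2$ we have $d_n\ge d_2>1$, so the first term of (6) is $\asymp\gamma^{-1}n^{2+b}\|m_n\|^2$. This proves (ii); the cases $n\le1$ follow from (3).

Since $d_t\ge1$, the bracket in (6) is at least $b/8$ times the summand in (iii). Applying (6) with $2n$ in place of $n$ proves (iii). ∎

The next lemma is the standard restricted isometry argument [4, 12].

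**Lemma A.3.** *For a problem in $\mathcal P$ and every $w$,*
$$R(w)-R(w^\dagger)+5\sqrt s\,\|Xw-y\|\ge\tfrac14\|w-w^\dagger\|_1,\tag{7}$$
$$\|w-w^\dagger\|\le27\|Xw-y\|+\frac5{\sqrt s}\big(R(w)-R(w^\dagger)\big).\tag{8}$$
*Moreover, $X^Tv^\dagger\in\partial R(w^\dagger)$ for some $v^\dagger$ with $\|v^\dagger\|\le5\sqrt s$.*

*Proof.* Let $e=w-w^\dagger$. Split its coordinates, in decreasing order of magnitude, into groups $I_0,I_1,\dots$ of size $s$. Then $\sum_{j\ge1}\|e_{I_j}\|\le\|e\|_1/\sqrt s$. By polarization, $|\langle Xe_{I_0},Xe_{I_j}\rangle|\le\frac15\|e_{I_0}\|\|e_{I_j}\|$ for $j\ge1$. The inequality $\frac45\|e_{I_0}\|^2\le\langle Xe_{I_0},Xe-\sum_{j\ge1}Xe_{I_j}\rangle$ then gives
$$\|e_{I_0}\|\le\frac32\|Xe\|+\frac{\|e\|_1}{4\sqrt s},\qquad\|e\|\le\frac32\|Xe\|+\frac{5\|e\|_1}{4\sqrt s}.$$
Let $I$ be the support of $w^\dagger$. Since $\|w^\dagger\|_\infty\le1$,
$$R(w)-R(w^\dagger)\ge\|e_{I^c}\|_1-2\|e_I\|_1\ge\|e\|_1-3\sqrt s\,\|e_{I_0}\| .$$
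This proves (7), and (8) follows. By (7), $w^\dagger$ minimizes $R+5\sqrt s\,\|X\cdot-y\|$. The optimality condition provides $v^\dagger$. ∎

**Remark A.4.** Let $w$ minimize $\|Xw-\widehat y\|^2+(\delta/\sqrt s)R(w)$. Comparison with $w^\dagger$ gives $R(w)-R(w^\dagger)\le\sqrt s\,\delta$ and, using (7), $\|Xw-\widehat y\|\le6\delta$. By (8), the Tikhonov error is $O(\delta)$.

### A.2 Proof of Theorem 4.2

Here $\gamma=K^{-2}$ and $\gamma N^{1+b}\asymp Q=\sqrt s/\delta$, so $B_{2N}\lesssim\sqrt s$. Proposition A.2 and (1) give, for $t\le2N$,
$$\|v_t\|+\|z_t\|\lesssim\sqrt s,\qquad\|m_t\|+\gamma\|g_t\|\lesssim\frac{\sqrt s}{t+1}.\tag{9}$$
Since $X^Tv_t\in\partial R(r_t)$, we also have
$$R(r_t)-R(w^\dagger)\le\langle v_t,Xr_t-y\rangle.\tag{10}$$

(i) Let $N\le n\le2N$. Then $\|\bar g_n\|=\|m_n\|/(\gamma d_n)\lesssim\delta$, so $\|X\bar r_n-y\|\lesssim\delta$. For $t\le n$, the right side of (10) is at most
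$$\gamma\|g_t\|^2+\langle z_t-z_n,g_t\rangle+\langle z_n,g_t\rangle+\delta\|v_t\| .$$
Exchanging the order of summation shows that
$$\gamma\sum_{t\le n}\pi_{t,n}\langle z_t-z_n,g_t\rangle=\sum_{k=1}^n\pi_{k-1,n}\langle m_{k-1},m_k\rangle .$$
We average (10) with weights $\pi_{t,n}/d_n$. By convexity, (9) and Lemma A.1(d),
$$R(\bar r_n)-R(w^\dagger)\lesssim\frac s{\gamma n^2}+\sqrt s\,\delta\lesssim\sqrt s\,\delta .$$
Now (8) proves (i).

(ii) Let $n=t_\delta$. Proposition A.2(iii) gives $J_n\lesssim\gamma^{-1}sN^{b-3}\asymp\gamma\delta^2N^{3b-1}$. Together with the estimates for $\bar r_n$, this yields
$$\|r_n-w^\dagger\|\lesssim\delta\big(1+N^{(3b-1)/2}/K\big),\qquad\|Xr_n-y\|\lesssim\delta\big(1+N^{b-1/2}\big).$$
For every $t\le2N$ we have
$$\|r_t-w^\dagger\|\lesssim\|Xr_t-y\|,\qquad\|w_t-r_t\|\le\gamma\|X^Tg_t\|\le\|r_t-w^\dagger\|+\delta.\tag{11}$$
The first inequality follows from (8), (9) and (10), and the second from the nonexpansiveness of $S$. Taking $t=n$ proves (ii). ∎

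### A.3 Building blocks for the lower bounds

Put $h=K^{-2}$. A *block* is a pair $(G,w^*)$, where $G$ is positive definite and $\|G\|\le K^2$. It contributes a diagonal block $G^{1/2}$ to $X$ and the data $G^{1/2}w^*$ to $\widehat y$. We call $w^*$ its *target*. Each coordinate of a target will later be assigned either to $w^\dagger$ or to the noise, which does not affect the iterates.

For a sequence $(x_k)$, write $\Delta x_k=x_k-x_{k-1}$ and $\tilde x_k=x_{k-1}+\beta_{k-1}\Delta x_{k-1}$, with $\tilde x_0=x_{-1}$. When $\|X\|=K$, the blocks evolve independently. In terms of $\xi_k=G^{1/2}z_k$,
$$\xi_{-1}=0,\qquad\xi_k=\tilde\xi_k+hG\big(w^*-S(\tilde\xi_k)\big),\qquad w_k=S(\xi_k).\tag{12}$$

A block diagonal matrix satisfies condition 2 if each block does. If $f$ is the constant unit vector of $\mathbb R^\nu$ and $w$ is $2s$-sparse, then
$$\langle f,w\rangle^2\le(2s/\nu)\|w\|^2.\tag{13}$$
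Every example below includes the block $G=I+(K^2-1)ff^T$ of size $\lceil10sK^2\rceil$, with target $0$. It satisfies condition 2 by (13), and it ensures $\|X\|=K$.

**Lemma A.5 (One overshoot).** *Let $t\ge1$ and $\lambda_t=1/(hT_{t-1})\asymp K^2t^{-1-b}$. For the scalar block $(1,\lambda)$ with $0<\lambda\le\lambda_t$, we have $w_k=0$ for all $k<t$. If $\lambda=\lambda_t$ and $d_t\ge4K^2$, then $\lambda_t\le1$ and $w_t-\lambda_t\ge1/(2t)$.*

*Proof.* By induction, $0\le\tilde\xi_k\le\xi_k=h\lambda T_k\le1$ for $k<t$. If $\lambda=\lambda_t$, then $\tilde\xi_t=1+h\lambda(d_t-1)$, and so
$$w_t=(1-h)h\lambda(d_t-1)+h\lambda\ge\tfrac34h\lambda d_t .$$
When $hd_t\ge4$, this gives $w_t-\lambda\ge\frac12h\lambda d_t=d_t/(2T_{t-1})\ge1/(2t)$. Also $T_{t-1}\ge t\ge d_t-1\ge K^2$, so $\lambda_t\le1$. ∎

For large $K$ we need an error that lasts longer. Let $\eta=1/5$. In $\mathbb R^{1+\nu}$, put $e=(1,0,\dots,0)$ and $f=\nu^{-1/2}(0,1,\dots,1)$. We consider the blocks
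$$G=I+\eta(ef^T+fe^T),\qquad w^*=(1-\eta\lambda)e+\lambda f.\tag{14}$$
The spectrum of $G$ lies in $[4/5,6/5]$. We call the last $\nu$ coordinates *light*.

**Lemma A.6 (A lasting oscillation).** *Let $b>0$. There are $c_0>0$ and an integer $C_0$ with the following property. Suppose that*
$$K\ge C_0,\qquad\theta_t\ge C_0K,\qquad C_0\le\nu\le\big(t/(C_0K)\big)^2 .$$
*Then there are two blocks (14), each with $0<\lambda\le1$ and $\lambda\asymp\sqrt\nu\,K^2t^{-1-b}$, such that at every step $k$ with $t\le k\le t+c_0\min\{K^2,\theta_t\}$, at least one of them satisfies*
$$|\langle w_k-w^*,e\rangle|\ge c_0\sqrt\nu\,K/t .$$

*Proof.* We write $o(1)$ for quantities that tend to $0$ as $C_0\to\infty$, uniformly under the hypotheses. The implied constants in this proof do not depend on $C_0$.

The two blocks correspond to the impact times $\tau=t-\lfloor5K\rfloor$ and $\tau=t-\lfloor6K\rfloor$. For either one, define $\lambda$ and $A$ by
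$$h(1-\eta^2)\lambda=\frac{\sqrt\nu-2\eta}{T_\tau}=\frac A{Kd_\tau}.$$
Then $\lambda$ has the stated order, and
$$A\asymp\sqrt\nu\,K/t=o(1),\qquad K/t=o(A),\qquad\lambda=o(A).$$
By Lemma A.1, for $|k-\tau|\le7K$ we have $d_k/d_\tau=1+o(1)$ and $K(1-\beta_k)=o(1)$.

By symmetry we can write $\xi_k=(2+x_k)e+(\sqrt\nu+p_k)f$. Put $q_k=p_k-\eta x_k$. The light coordinates are inactive at step $k$ when $-2\sqrt\nu\le\tilde p_k\le0$. In that case (12) decouples:
$$x_k=\tilde x_k+h\big(1-S(2+\tilde x_k)\big),\qquad q_k=\tilde q_k+\frac A{Kd_\tau}.\tag{15}$$

*Step 1: before the impact.* Consider first the solution of (15) for all $k\ge0$. Then $2+x_k$ follows the scalar block $(1,1)$, which has exact data and $v^\dagger=2$. Proposition A.2 gives $|\tilde x_k|\le2$ and $|\Delta x_k|\lesssim1/(k+1)$. For $k\ge t/2$ and $L=\lceil K\rceil$,
$$h\sum_{j=k+1}^{k+L}\big(1-S(2+\tilde x_j)\big)=\Delta x_{k+L}-\Delta x_k+\sum_{j=k}^{k+L-1}(1-\beta_j)\Delta x_j=O(1/t).$$
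The summands on the left thus have mean $O(K/t)$. Each differs from $1-S(2+x_k)$ by $O(K/t)$. Hence $S(2+x_k)=1+O(K/t)$, which implies that $x_k$ and $\tilde x_k$ are $O(K/t)=o(A)$.

The second equation of (15) has the solution
$$q_k=-(\sqrt\nu-2\eta)\Big(1-\frac{T_k}{T_\tau}\Big)=-A\,\frac{T_\tau-T_k}{Kd_\tau},\qquad-\sqrt\nu+2\eta\le\tilde q_k\le q_k .$$
Thus $\tilde p_k\ge-\sqrt\nu$ for all $k$. Let $k_0=\tau-\lfloor K\rfloor$. For $k\le t/2$ we have $T_k/T_\tau\le2/3$, so $\tilde p_k\le2\eta-(\sqrt\nu-2\eta)/3<0$. For $t/2\le k\le k_0$ we have $\tilde p_k\le-A+o(A)<0$.

The true iterates therefore follow (15) up to step $k_0$. With $Y_k=(x_k,p_k)/A$ and $V_k=K\Delta Y_k$, we obtain
$$Y_{k_0}=(0,-1)+o(1),\qquad V_{k_0}=(0,1)+o(1).$$

*Step 2: the impact.* As long as $\tilde x_k\ge-1$ and $\tilde p_k\ge-2\sqrt\nu$, equation (12) reads
$$V_k=\beta_{k-1}V_{k-1}+\frac1K\Big[\Phi\Big(Y_{k-1}+\frac{\beta_{k-1}}KV_{k-1}\Big)+\Big(0,\frac K{d_\tau}\Big)\Big],\qquad Y_k=Y_{k-1}+\frac{V_k}K,$$
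where $\Phi(x,p)=-(x+\eta p^+,\ \eta x+p^+)$ is globally Lipschitz. This is a one-step scheme for $\ddot Y=\Phi(Y)$ with step $1/K$. It has Lipschitz constant $1+O(1/K)$, and local error $o(1)/K$ on bounded sets. By the discrete Gronwall inequality,
$$(Y_k,V_k)=(Y,\dot Y)\big((k-\tau)/K\big)+o(1)\qquad(k_0\le k\le t),\tag{16}$$
where $Y=(x,p)$ is the solution with $Y(-1)=(0,-1)$ and $\dot Y(-1)=(0,1)$. These values are bounded and $A=o(1)$, so the conditions on $\tilde x_k$ and $\tilde p_k$ hold throughout.

The limit is explicit. We have $Y(\sigma)=(0,\sigma)$ for $\sigma\le0$. Afterwards, until the first positive zero $\sigma_*$ of $p$,
$$p\pm x=\frac{\sin(\omega_\pm\sigma)}{\omega_\pm},\qquad\omega_\pm=\sqrt{1\pm\eta}.$$
Since $p>0$ on $(0,\pi/\omega_+]$ and this formula gives $p(\pi/\omega_-)<0$, we have $\pi/\omega_+<\sigma_*<\pi/\omega_-<4$. As $\omega_+/\omega_-<5/4$, both angles $\omega_\pm\sigma_*$ lie within $\pi/4$ of $\pi$. Writing $q=p-\eta x$, we find at $\sigma_*$ that
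$$0<|x|\le\frac1{\sqrt2},\qquad|\dot x|\le\frac15,\qquad\dot q=\frac{1-\eta}2\cos\omega_+\sigma_*+\frac{1+\eta}2\cos\omega_-\sigma_*\in\Big[-1,-\frac1{\sqrt2}\Big].$$

While $p\le0$, we have $\ddot x=-x$ and $\ddot q=0$. Hence $x=a\sin(\sigma+\varphi)$, with absolute constants $\varphi$ and $a\in(0,1)$. Moreover $\dot p\le-1/\sqrt2+\eta<0$, so this regime persists for all $\sigma>\sigma_*$. For $\sigma\ge5$ we get $q\le\eta-1/\sqrt2<-1/2$.

*Step 3: after the impact.* Put $H_k=x_k^2+(K^2-1)(\Delta x_k)^2$. For large $C_0$, (16) gives
$$-CA\le q_t\le-A/2,\qquad-2A/K\le\Delta q_t\le-0.7A/K,\qquad H_t\le A^2 .$$
We show by induction that (15) holds, with $\tilde x_k\ge-1$, for $t<k\le t+c_0\theta_t$.

Suppose this is true up to step $k$. The first equation of (15) is then
$$x_k=(1-h)\tilde x_k,\quad\text{that is,}\quad(K^2-1)(\Delta x_k-\beta_{k-1}\Delta x_{k-1})+x_k=0.\tag{17}$$
Multiplying by $\Delta x_k$ shows that $H_k\le H_{k-1}$. So $H_k\le A^2$ and $|\tilde x_{k+1}|\le2A$.

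We have $\pi_{t,k}\ge1-2c_0$ and $(k-t)/d_\tau\le3c_0$. For $c_0\le1/10$, the second equation of (15) therefore gives
$$-\frac{2A}K\le\Delta q_k\le\frac AK\big(-0.7(1-2c_0)+3c_0\big)<0 .$$
It follows that $\tilde p_{k+1}\le-A/2+2\eta A<0$. Since $\theta_tA/K\lesssim\sqrt\nu$, it also follows that $\tilde p_{k+1}\ge-CA-2c_0\theta_tA/K\ge-2\sqrt\nu$ when $c_0$ is small. This completes the induction.

Finally, denote the quantities of the second block by primes. Both $x_k$ and $x_k'$ solve (17). Their Wronskian $W_k=x_k'\Delta x_k-x_k\Delta x_k'$ therefore satisfies $W_k=(1-h)\beta_{k-1}W_{k-1}$. On the stated range of $k$,
$$K|W_k|\ge(1-c_0)(1-2c_0)K|W_t|\ge\tfrac12AA'\big(a^2\sin1+o(1)\big),$$
where we used (16) at $\sigma=5$ and $\sigma=6$.

The bounds on $H_k$ and $H_k'$ give $K|W_k|\le2(A|x_k'|+A'|x_k|)$. Hence $\max\{|x_k|/A,\,|x_k'|/A'\}$ is at least a positive absolute constant. Since $\langle w_k-w^*,e\rangle=x_k+\eta\lambda$ and $\lambda=o(A)$, the lemma follows after decreasing $c_0$. ∎

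The two constructions combine into a single statement.

**Lemma A.7 (Covering a window).** *Let $b>0$. There are $c_1,C_1>0$ such that, for all $K\ge2$, $E>0$ and $t$ with $\theta_t\ge C_1K$, there is a block $(G,w'+w'')$ with the following properties.*

- *The spectrum of $G$ lies in $[4/5,6/5]$. The vectors $w'$ and $w''$ have disjoint supports and entries in $[0,1]$.*
- *The vector $w'$ has $\lesssim1+E^2$ nonzero entries.*
- *The vector $w''$ has $\lesssim1+E^2t^2/K^2$ nonzero entries, each $\lesssim K^2t^{-1-b}$.*
- *For $t\le k\le t+c_1\min\{K^2,\theta_t\}$, both $\|w_k-w'\|$ and $\|w_k-w'-w''\|$ are at least $E$.*

*Proof.* Take $c_1<\min\{c_0,C_0^{-2}\}$ and $C_1$ large.

If $K<C_0$, the window contains only $k=t$, and $d_t\ge4K^2$. We use $\lceil4E^2t^2\rceil$ copies of the scalar block $(1,\lambda_t)$, with $w'=0$, and apply Lemma A.5.

If $K\ge C_0$, put $\nu_*=\lfloor(t/(C_0K))^2\rfloor\ge C_0$ and $\nu_E=(Et/(c_0K))^2$. When $\nu_E\le\nu_*$, we use one pair from Lemma A.6 with $\nu=\max\{C_0,\lceil\nu_E\rceil\}$. Otherwise we use $\lceil\nu_E/\nu_*\rceil\lesssim E^2$ pairs with $\nu=\nu_*$. Let $w''$ collect the light coordinates of the targets, and $w'$ the others. The error on the support of $w'$ alone is at least $E$. ∎

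### A.4 Proof of Theorem 4.1

An error $\delta$ can always be forced. Take an identity block of size $s$, let $w^\dagger$ equal $\delta/\sqrt s\le1$ on it, and let $\widehat y=0$. Then all iterates vanish.

Let $E=\varepsilon\Lambda\delta$, where $\varepsilon\in(0,1)$ is a small constant depending only on $b$. By the preceding example, we may assume $\varepsilon\Lambda\ge1$. It then suffices to force an error $E$ at all times.

With $\ell_u=\min\{K^2,u^b\}$, we have
$$\Lambda^2=\frac{N^{2b-1}\ell_N}{K^2},\qquad\Lambda\le\frac{N^b}K,\qquad\Lambda^2\lesssim Q.\tag{18}$$
For small $\varepsilon$ this gives $\delta\le E\le\sqrt s$ and $N\ge N^b\ge K/\varepsilon$.

Let $t_0$ be the first index with $\theta_t\ge C_1K$, and $t_1$ the first with $\theta_t\ge21KQ$. Then $t_0^b\asymp K$ and $t_1^b\asymp KQ$. Also $t_0\le N$ if $\varepsilon$ is small.

*Times $t<t_0$.* Put $\lambda=\min\{1,\lambda_{t_0}\}$. Take $\lceil E^2/\lambda^2\rceil$ scalar blocks $(1,\lambda)$ and assign their targets to $w^\dagger$. By Lemma A.5, their iterates vanish before $t_0$, so the error is at least $E$. Their number is $\lesssim1+E^2t_0^2/K^2$.

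*Times $t\ge t_1$.* Let $f$ be the constant unit vector of $\mathbb R^{10s}$ and $\mu=\delta/(4E)$. Take the block
$$G=I-(1-\mu^2)ff^T,\qquad w^*=2Ef,$$
and set $w^\dagger=0$ on it. It satisfies condition 2 by (13), and it contributes noise of norm $\delta/2$.

The vector $v=\mu^{-1}(\sqrt{10s}+2E)f$ satisfies $G^{1/2}v\in\partial R(w^*)$. Proposition A.2(i), applied to $w^*$ with exact data, gives
$$\|w_t-w^*\|\le\frac{K\|v\|}{\theta_t}\le\frac{21KQ}{\theta_t}E\le E .$$
Hence $\|w_t\|\ge E$ on this block for every $t\ge t_1$.

*Times $t_0\le t\le t_1$.* Cover these integers by consecutive windows from Lemma A.7, and let $\mathcal T\subset[t_0,t_1]$ be the set of starting points. For a window starting at $t\le N$, set $w^\dagger=w'+w''$. For one starting at $t>N$, set $w^\dagger=w'$, so that $G^{1/2}w''$ is noise. In both cases the error is at least $E$ throughout the window.

We now have $\|w_t-w^\dagger\|\ge E$ for all $t$. Conditions 1 and 2 hold, and $\|w^\dagger\|_\infty\le1$. It remains to check the sparsity and the noise level.

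*Number of windows.* For $u\ge1$, the set $\mathcal T\cap[u,2u]$ has $\lesssim u/\ell_u$ points. We claim that $M=1+|\mathcal T|$ satisfies
$$M\lesssim s_b,\qquad\Lambda^2M\lesssim Q^2.\tag{19}$$
If $b=1$, summing over dyadic intervals gives $M\lesssim Q/K+\log(2Q)$. Both claims then follow, using (18).

If $b<1$, the same sum gives $M\lesssim t_1/K^2+t_1^{1-b}$. From $N^b\ge K$ we get $K^{1-b}\lesssim Q^b$. Together with $1/b<2$, this shows that both terms are $\lesssim Q^{1/b}$. Next, $K\le N$ and $b>1/2$ imply $t_1^b\asymp N^{1+b}/K\le(N^3/K^2)^b$. Therefore
$$\Lambda^2M\lesssim N^{2b-1}\frac{N^3}{K^4}+\frac{N^{3b-1}}{K^2}\Big(\frac{N^3}{K^2}\Big)^{1-b}\le\frac{2N^{2+2b}}{K^4}\asymp Q^2 .$$
This proves (19). In particular, $E^2M\lesssim\varepsilon^2s$.

*Sparsity.* Dyadic summation gives $t_0^2+\sum_{t\in\mathcal T,\,t\le N}t^2\lesssim N^3/\ell_N$. By (18) and (19), the number of nonzero entries of $w^\dagger$ is
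$$\lesssim(1+E^2)M+\frac{E^2N^3}{K^2\ell_N}\lesssim s_b+\varepsilon^2s .$$

*Noise.* Because $b>1/2$, we have $\sum_{t\in\mathcal T,\,t>N}t^{-2b}\lesssim N^{1-2b}/\ell_N$. The squared norm of the noise in the windows is thus
$$\lesssim\sum_{t\in\mathcal T,\,t>N}\Big(1+\frac{E^2t^2}{K^2}\Big)\frac{K^4}{t^{2+2b}}\lesssim\frac M{Q^2}+\frac{E^2K^2N^{1-2b}}{\ell_N}\lesssim\delta^2\Big(\frac{s_b}s+\varepsilon^2\Big).$$

The implied constants do not depend on $\varepsilon$. For $\varepsilon$ small and $s\ge Cs_b$, the vector $w^\dagger$ is $s$-sparse and the squared noise in the windows is at most $3\delta^2/4$. With the contribution $\delta^2/4$ of the block for $t\ge t_1$, the total noise has norm at most $\delta$. The problem belongs to $\mathcal P$. ∎

### A.5 Proof of Proposition 4.4

Constants may now depend on $K$. Then $\delta Q^{b/(1+b)}\asymp\delta N^b\asymp\sqrt s/N$. The upper bound follows from (9) and (11) at $t=N$.

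For the lower bound, fix $t$, and let $t_*$ be the first index with $d_{t_*}\ge4K^2$. We use Lemma A.5 in each case.

If $t<t_*$, take $s$ scalar blocks $(1,\lambda_{t_*})$ with exact data. The error is $\sqrt s\,\lambda_{t_*}\gtrsim\sqrt s/N$.

If $t\ge t_*$, take $s$ scalar blocks $(1,\lambda_t)$ with exact data. The error is at least $\sqrt s/(2t)$. This suffices when $t\le N$. It also suffices when $t>N$ and $\lambda_t>\delta$, since then $1/t\asymp\lambda_tt^b\ge\delta N^b$.

In the remaining case, $t>N$ and $\lambda_t\le\delta$. Take $\lfloor\delta^2/\lambda_t^2\rfloor$ blocks $(1,\lambda_t)$ and $w^\dagger=0$. The noise has norm at most $\delta$, and the error is $\gtrsim\delta/(t\lambda_t)\asymp\delta t^b\ge\delta N^b$. ∎

## References

[1] H. Attouch, A. Cabot. Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* 28, 2018.

[2] J.-F. Aujol, C. Dossal. Stability of over-relaxations for the forward-backward algorithm, application to FISTA. *SIAM J. Optim.* 25, 2015.

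[3] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[4] E. J. Candès. The restricted isometry property and its implications for compressed sensing. *C. R. Math.* 346, 2008.

[5] Y. Du. When a relaxed PEP is exact: the sharp queried-gradient rate of Nesterov's fast gradient method. arXiv:2608.26719.

[6] J. Gao, C. Molinari, S. Villa, J. Liang. Model consistency of the iterative regularization of dual ascent for low-complexity regularization. arXiv:2504.11254.

[7] M. Grasmair, M. Haltmeier, O. Scherzer. Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. *Comm. Pure Appl. Math.* 64, 2011.

[8] B. Huang, S. Ma, D. Goldfarb. Accelerated linearized Bregman method. arXiv:1106.5413.

[9] Q. Jin. Convergence rates of a dual gradient method for constrained linear ill-posed problems. *Numer. Math.* 151, 2022.

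[10] D. Kim, J. A. Fessler. Generalizing the optimized gradient method for smooth convex minimization. *SIAM J. Optim.* 28, 2018.

[11] D. Kim, J. A. Fessler. Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions. *J. Optim. Theory Appl.* 188, 2021.

[12] M.-J. Lai, W. Yin. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. *SIAM J. Imaging Sci.* 6, 2013.

[13] S. Matet, L. Rosasco, S. Villa, B. C. Vũ. Don't relax: early stopping for convex regularization. arXiv:1707.05422.

[14] C. Molinari, M. Massias, L. Rosasco, S. Villa. Iterative regularization for low complexity regularizers. arXiv:2202.00420.

[15] S. Osher, F. Ruan, J. Xiong, Y. Yao, W. Yin. Sparse recovery via differential inclusions. arXiv:1406.7728.

[16] E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651.

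[17] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

[18] P. Vernimmen, F. Glineur. Can acceleration in gradient-norm minimization be anytime? Sharp last-iterate limits in smooth convex optimization. arXiv:2609.05710.
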